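\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\RM}{\mathrm{RM}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[Limits of scalar preconditioners for linear elasticity]
{Limits of sparse scalar auxiliary space preconditioners for linear elasticity on thin and perforated domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{65F08, 65N30, 65N55}
\keywords{linear elasticity, auxiliary space, Korn's constant, lower bounds}

\begin{abstract}
We determine how well planar pure traction elasticity, discretized by linear elements, can be preconditioned by a graph Laplacian and a transfer matrix with $s$ nonzeros per row on average. For fixed $s$, the best condition number grows like a power of the aspect ratio already on rectangles. Over polygons with holes and meshes with $N$ vertices, its worst case has order $N^2$ on quasi-uniform meshes when $s$ is fixed, and is $\exp\Theta(N/s^2)$ on shape regular meshes when $1\le s\le c\sqrt{N/\log N}$.
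\end{abstract}

\maketitle

\section{Introduction}

Scalar Poisson solvers have long served as building blocks of preconditioners for linear elasticity. The oldest construction is displacement decomposition~\cite{AG,Bla}, and the auxiliary space method~\cite{Nep,Xu} provides a general framework; see~\cite{HX} for $H(\mathrm{curl})$ and $H(\mathrm{div})$ and~\cite{CHH} for mixed elasticity. The bounds for displacement decomposition contain Korn's constant, which is large on thin domains~\cite{OX}.

Brannick and Cho~\cite{BC} used generalized finite elements to obtain a preconditioner $B=\Pi L^{-1}\Pi^T$ in which $L$ is a single scalar Laplacian. They work on a fixed convex polygon. Their spectral equivalence holds on each triangle separately, however, so their condition number does not depend on the domain at all. The price is a transfer operator $\Pi$ defined by a global projection. We ask whether this robustness survives when $\Pi$ has to be sparse.

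We show that it does not. We allow any weighted graph Laplacian $L$, of any size, and any real matrix $\Pi$ with at most $s$ nonzeros per row on average. Both may be tailored to the mesh, and neither has to be local. Let $\kappa_s$ be the best condition number so obtained for a fixed homogeneous isotropic material with traction boundary conditions.
\begin{enumerate}
\item[(i)] On an $\ell\times1$ rectangle with any quasi-uniform mesh of size $h\le1/4$, and for $s\ge7$,
\[ s^{-7}\big(\ell/\log(1/h)\big)^{c/s}\lesssim\kappa_s\lesssim\ell^{40/s}.\]
\item[(ii)] Over all polygons, holes allowed, and all quasi-uniform meshes with at most $N$ vertices, the worst value of $\kappa_s$ lies between $cN^2/s^{26}$ and $CN^2$. For fixed $s$, displacement decomposition is therefore optimal in the worst case.
\item[(iii)] If the meshes are only shape regular, the worst value of $\log\kappa_s$ has the exact order $N/s^2$ for $1\le s\le c\sqrt{N/\log N}$. To guarantee even a condition number $N^5$, the transfer needs of the order of $N^{3/2}/\sqrt{\log N}$ nonzeros, and that many suffice with $L=I$.
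\end{enumerate}
The lower bounds count the entries of $\Pi$. They are not bounds on running time.

We know of no earlier published lower bound on the domain dependence that holds for all pairs $(\Pi,L)$. Approximation of finite element matrices by diagonally dominant matrices, without a transfer, is studied in~\cite{BHV,AST}. The closest work is that of Kyng and Zhang~\cite{KZ}, who encode general linear systems in two-dimensional trusses and conclude that fast truss solvers would give fast general solvers. We borrow the idea of encoding a matrix in a truss, but our bounds are unconditional and concern well shaped meshes. The classical bounds of~\cite{HMR} concern exact elimination. Daitch and Spielman~\cite{DS} obtain a solver for well shaped planar trusses whose cost does not involve Korn's constant; its auxiliary problem is again a truss. For the Stokes pressure, in contrast with (i)--(iii), a mass term and one weighted Laplacian give a norm that is robust on slender and perforated domains with bounded Hardy constant~\cite{XXG}.

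Section 2 describes the problem and the class of preconditioners. Section 3 contains two estimates for Laplacians on which all the lower bounds rest. Rectangles are treated in Section 4 and general polygons in Section 5.

\section{Linear elasticity and scalar auxiliary spaces}

Let $\Omega\subset\R^2$ be a bounded connected Lipschitz polygon, possibly with holes, and let $\T$ be a conforming triangulation with $N$ vertices. Fix $0<\vartheta\le20^\circ$ and $\varrho\ge2$. All meshes are \emph{shape regular}: their angles are at least $\vartheta$. A mesh is \emph{quasi-uniform} if, in addition, the diameters of its triangles differ by at most the factor $\varrho$. The positive constants $c,C$, and those hidden in $\lesssim$, $\gtrsim$, $\eqsim$ and $O(\cdot)$, depend only on $\vartheta$ and $\varrho$.

Let $W$ be the space of continuous piecewise linear vector fields, identified with $\R^{2N}$ through nodal values, and let $\RM\subset W$ be the rigid motions. With $\varepsilon(u)=\frac12(\nabla u+\nabla u^T)$, put
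\[ \|u\|_A^2=u^TAu=\|\varepsilon(u)\|_{0,\Omega}^2 .\]
By scaling, $\|u\|_A\lesssim|u|$, where $|\cdot|$ is the Euclidean norm. For Lam\'e coefficients $\mu>0$ and $\lambda\ge0$, the energy $2\mu\|\varepsilon(u)\|_0^2+\lambda\|\nabla\cdot u\|_0^2$ lies between $2\mu\|u\|_A^2$ and $2(\mu+\lambda)\|u\|_A^2$ on every domain. All our bounds for $A$ thus hold for the Lam\'e system up to a factor $1+\lambda/\mu$.

A \emph{Laplacian} is a symmetric positive definite matrix $L$, indexed by a finite set $V$, such that
\begin{equation}\label{eq:lap}
v^TLv=\sum_{\{i,j\}\subset V\cup\{o\}}c_{ij}(v_i-v_j)^2,\qquad c_{ij}\ge0,\quad v_o=0 .
\end{equation}
Here $o$ is an extra ground vertex. Direct sums of Laplacians and positive diagonal matrices are Laplacians. Hence $B=\Pi L^{-1}\Pi^T$, with $\Pi:\R^V\to W$, may be a sum of any number of scalar solves and Jacobi smoothers. We say that $\Pi$ has \emph{density} $s\ge1$ if it has at most $2Ns$ nonzero entries, and we define
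\[ \kappa_s(\T)=\inf\{\kappa(\Pi L^{-1}\Pi^TA):\ L\text{ is a Laplacian},\ \Pi\text{ has density }s\}.\]
Condition numbers are taken on $W/\RM$. Upper bounds come from the following result of~\cite{Nep,Xu}.

\begin{lemma}[Auxiliary space lemma]\label{lem:aux}
Suppose that $\|\Pi v\|_A^2\le K_1v^TLv$ for all $v$, and that every $u\in W$ equals $\Pi v$ modulo $\RM$ for some $v$ with $v^TLv\le K_0\|u\|_A^2$. Then $\kappa(BA)\le K_0K_1$.
\end{lemma}

Displacement decomposition is one example. It uses the matrix $L_1$ made of two copies of the Laplacian of the mesh graph, with one vertex grounded, so that $v^TL_1v\eqsim\|\nabla v\|_0^2$. Its transfer is the inclusion, of density $1$.

The method of~\cite{BC} is another. For an edge $E=[p,q]$, let $\varphi_E$ be the product of the hat functions of $p$ and $q$, and put
\[ \Pi_Gu=\sum_E|E|^{-1}\big((u(p)-u(q))\cdot(p-q)\big)\varphi_E .\]
The proof of~\cite[Lemma 3.3]{BC}, with $|E|$ in place of $h$, gives $\|\nabla\Pi_Gu\|_{0,T}\eqsim\|\varepsilon(u)\|_{0,T}$ on each triangle $T$. The transfer sends a continuous piecewise quadratic $v$ to a minimizer $u$ of $\|\nabla(v-\Pi_Gu)\|_0$. On each triangle, $\|\nabla v\|_{0,T}^2$ is equivalent to the sum of the squared differences of the six nodal values. After grounding one node, Lemma~\ref{lem:aux} gives $\kappa(BA)\lesssim1$ on every domain, but with no control of the density.

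For the lower bounds we use the following normalization. Call a functional $f$ on $W$ \emph{balanced} if it vanishes on $\RM$, and let $\|f\|_*=\sup f(u)/\|u\|_A$. For $\zeta\in\R^V$ let $\|\zeta\|^2=\zeta^TL^{-1}\zeta$. The extreme eigenvalues of $BA$ are the extreme values of $\|\Pi^Tf\|^2/\|f\|_*^2$. If $\kappa=\kappa(BA)$ is finite, we can therefore scale $L$ so that
\begin{equation}\label{eq:norm}
\|f\|_*\le\|\Pi^Tf\|\le\kappa^{1/2}\|f\|_*,\qquad \|\Pi v\|_A^2\le\kappa\,v^TLv
\end{equation}
for all balanced $f$ and all $v$. The last inequality is dual to the one before it.

\section{Two estimates for Laplacians}

Let $\mathbf e_i$, $i\in V$, be the unit vectors, and put $\mathbf e_o=0$. Then $d(i,j)=\|\mathbf e_i-\mathbf e_j\|$ is a metric on $V\cup\{o\}$, the square root of the effective resistance. We write $\R^P$ for the vectors supported in $P\subset V$, and $\zeta(S)=\sum_{i\in S}\zeta_i$. The two lemmas below compare $\|\zeta\|$ with such sums, at a loss that depends on $|P|$ but not on $L$. They are in the spirit of the spanning tree approximations of support theory; see~\cite{BHV}.

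\begin{lemma}\label{lem:cut}
Let $\emptyset\ne S\subset P\subset V$ and $t=d(S,(P\setminus S)\cup\{o\})$. There is $\psi\in\R^V$, equal to $1$ on $S$ and to $0$ on $P\setminus S$, with $\psi^TL\psi\le|P|/t^2$. Consequently,
\[ t\,|\zeta(S)|\le|P|^{1/2}\|\zeta\|\qquad\forall\zeta\in\R^P .\]
\end{lemma}

\begin{proof}
Eliminating a variable preserves the form~\eqref{eq:lap}. So the Schur complement $L'$ of $L$ on $P$ is a Laplacian, with weights $c'_{ij}$, and its inverse is a principal block of $L^{-1}$. Computing the trace of $L'L'^{-1}$ gives Foster's identity $\sum c'_{ij}d(i,j)^2=|P|$. The edges leaving $S$ have $d(i,j)\ge t$, so their total weight is at most $|P|/t^2$. This weight is the energy of the minimal extension $\psi$ of the indicator of $S$ from $P$ to $V$. Finally, apply the Cauchy--Schwarz inequality to $\zeta(S)=\zeta^T\psi$.
\end{proof}

Start from the singletons of a nonempty set $P$ and repeatedly merge two sets at minimal distance, breaking ties in a fixed way. This is single linkage clustering. We call the $2|P|-1$ sets that occur the \emph{clusters} of $P$. Any two of them are disjoint or nested. It will be important that they do not depend on the set $Z$ in the next lemma.

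\begin{lemma}\label{lem:cluster}
Let $P,Z\subset V$, $P\neq\emptyset$, and $\zeta\in\R^P$. There is a cluster $S$ of $P$ such that $t(S)=d(S,(P\setminus S)\cup Z\cup\{o\})$ satisfies
\[ \dist(\zeta,\R^Z)\le2|P|^2\,t(S)\,|\zeta(S)|,\qquad \diam S\le|P|\,t(S),\]
where $\dist$ refers to the norm $\|\cdot\|$.
\end{lemma}

\begin{proof}
Let $b(S)$ be the distance at which the cluster $S$ was formed, with $b=0$ for singletons. Then $b$ increases with inclusion and $\diam S\le(|P|-1)b(S)$. If $S\ne P$, its parent $S^+$ satisfies $b(S^+)=d(S,P\setminus S)$. Put $b(P^+)=\infty$ and $d_Z(S)=d(S,Z\cup\{o\})$, so that $t(S)=\min\{b(S^+),d_Z(S)\}$.

Call $S$ free if $b(S)\le d_Z(S)$. Singletons are free, subclusters of free clusters are free, and free clusters satisfy the diameter bound. Choose a point $j(S)$ in each free $S$. We define a second point $j'(S)$ with $d(j(S),j'(S))\le|P|t(S)$.

If $S$ has a free parent, take $j'(S)=j(S^+)$. The bound holds because $b(S^+)\le d_Z(S^+)\le d_Z(S)$, so that $t(S)=b(S^+)$. Otherwise take a point of $Z\cup\{o\}$ nearest to $j(S)$. Its distance from $j(S)$ is at most $\diam S+d_Z(S)\le|P|d_Z(S)$. If $S\neq P$, it is also at most $\diam S^++d_Z(S^+)\le|P|b(S^+)$.

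Telescoping along the free clusters that contain each point of $P$ shows that
\[ \zeta-\sum_{S\text{ free}}\zeta(S)\big(\mathbf e_{j(S)}-\mathbf e_{j'(S)}\big)\in\R^Z .\]
The sum has fewer than $2|P|$ terms, and we take the largest.
\end{proof}

\section{Preconditioning on a long rectangle}

\begin{theorem}\label{thm:rect}
Let $\Omega=(0,\ell)\times(0,1)$, with $\ell\ge2$ an integer. Let $\T$ be quasi-uniform with largest diameter $h\le1/4$, and put $\Lambda=\lceil\log(1/h)\rceil$. Then
\[ \kappa_s(\T)\gtrsim s^{-7}(\ell/\Lambda)^{c/s}\quad(s\ge1),\qquad \kappa_s(\T)\lesssim\ell^{40/s}\quad(s\ge7).\]
\end{theorem}

For fixed $h$, a condition number bounded as $\ell\to\infty$ thus requires density of order at least $\log\ell/\log\log\ell$, and density of order $\log\ell$ is enough.

We need two facts about beams. For $0\le i<\ell$ let $Q_i=[i,i+1]\times[0,1]$, and let $\widetilde Q_i$ be its union with the neighboring squares. Given $u$, Korn's inequality provides rigid motions $\rho_i$ with $\|u-\rho_i\|_{1,\widetilde Q_i}\lesssim\|\varepsilon(u)\|_{0,\widetilde Q_i}$. Write $\nabla\rho_i=\omega_iR$, where $R$ is the rotation by a right angle. Then
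\begin{equation}\label{eq:korn}
\sum_i\|u-\rho_i\|_{1,\widetilde Q_i}^2+\sum_i\Big(|\omega_{i+1}-\omega_i|^2+\max_{Q_i}|\rho_{i+1}-\rho_i|^2\Big)\lesssim\|u\|_A^2 .
\end{equation}
Next, for a $C^1$ quadratic spline $w$ with integer knots, let $Fw\in W$ be the nodal interpolant of the bending field $(-x_2w'(x_1),w(x_1))$. On each triangle this field differs from a rigid motion by a function with Lipschitz constant $O(\max|w''|)$, and $w''$ is constant between knots. Hence
\begin{equation}\label{eq:bend}
\|Fw\|_A\le\|\nabla Fw-w'R\|_{0,\Omega}\lesssim\|w''\|_{L^2(0,\ell)} .
\end{equation}

\subsection{The lower bound}
We attach $O(s)$ lengths to a typical square, and show that every scale of bending must be close to one of them. Let $\Pi$ have density $s$ and satisfy~\eqref{eq:norm}.

The lowest and the highest third of $Q_i$ each contain $\gtrsim N/\ell$ vertices. In these two regions choose vertices $p$ and $p'$, respectively, whose rows in $\Pi$ have the fewest nonzeros. Let $P_i\subset V$ be the set of columns in which those nonzeros lie. Then $\sum_i|P_i|\lesssim s\ell$. So there is an integer $m\eqsim s$ such that all but $\ell/8$ of the indices $i$ are \emph{light}, meaning that $|P_i|\le m$. Define
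\[ \theta_i(u)=\frac{u_1(p)-u_1(p')}{p'_2-p_2},\qquad \eta_i^\xi(u)=u_2(p)+(\xi-p_1)\theta_i(u).\]
For a rigid motion these return the rotation and the vertical displacement at the abscissa $\xi$, whatever $i$ is. The vectors $\Theta_i=\Pi^T\theta_i$ and $Y_i^\xi=\Pi^T\eta_i^\xi$ lie in $\R^{P_i}$, and $Y_i^\xi$ is affine in $\xi$ with slope $\Theta_i$.

If $i$, $z$ and $\xi$ lie in an interval of length $r\ge\Lambda$, then
\begin{equation}\label{eq:holder}
\|\Theta_i-\Theta_z\|\lesssim(\kappa r)^{1/2},\qquad\|Y_i^\xi-Y_z^\xi\|\lesssim r(\kappa r)^{1/2}.
\end{equation}
Indeed, the discrete Sobolev inequality~\cite[Section 4.9]{BS} gives $|u-\rho_i|\lesssim\Lambda^{1/2}\|u\|_A$ on $Q_i$. Replacing $u$ by $\rho_i$ thus changes $\theta_i$ by $O(r^{1/2})\|u\|_A$ and $\eta_i^\xi$ by $O(r^{3/2})\|u\|_A$, and likewise for $z$. By~\eqref{eq:korn} and the Cauchy--Schwarz inequality, the rotation of $\rho_i-\rho_z$ and its vertical displacement at $\xi$ obey the same two bounds. Now use~\eqref{eq:norm}.

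For each cluster $S$ of $P_i$ with $\Theta_i(S)\ne0$, put $g=d(S,(P_i\setminus S)\cup\{o\})$ and
\[ \alpha(i,S)=g^2\,\Theta_i(S)^2,\qquad \pi(i,S)=\big|Y_i^i(S)/\Theta_i(S)\big| .\]
We call these numbers the \emph{lengths} of $i$. A light index has at most $4m$ of them. Let $K=\lceil C_1m^7\kappa\rceil$, where $C_1$ is a sufficiently large constant.

\begin{proposition}\label{prop:scale}
For every integer $r$ with $\Lambda K\le r\le\ell$, at least $\ell/4$ light indices have a length in $[r/K,Kr]$.
\end{proposition}

\begin{proof}
Disjoint blocks of $r$ consecutive indices can cover at least $\ell/2$ indices. It suffices to show that in each block $I$ at most $r/4$ light indices have no such length, since $\frac34\cdot\frac\ell2-\frac\ell8=\frac\ell4$. Fix a light $z\in I$, if there is one, and let $Z=P_z$.

\emph{Step 1: $\dist(\Theta_i,\R^Z)\gtrsim(r/m)^{1/2}$ for all but $r/8$ indices $i\in I$.}
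Suppose that more than $r/8$ indices have distance at most $\beta$. Let $q=\lfloor r/(32m)\rfloor\ge2$, and choose among them $i_1<\dots<i_{4m}$ with gaps at least $q$. For $y\in\R^{2m}$, let $w''=y_n$ on $(i_{2n-1}+1,\,i_{2n-1}+q)$ and $w''=0$ elsewhere. Then
\[ (\theta_{i_{2n}}-\theta_{i_{2n-1}})(Fw)=(q-1)y_n,\qquad\|Fw\|_A^2\lesssim(q-1)|y|^2 .\]
By~\eqref{eq:norm}, the vectors $\zeta_n=\Theta_{i_{2n}}-\Theta_{i_{2n-1}}$ satisfy $\|\sum y_n\zeta_n\|^2\gtrsim(r/m)|y|^2$. Projecting them onto the orthogonal complement of $\R^Z$ changes their Gram matrix by a matrix of rank at most $m$. At least $m$ eigenvalues remain $\gtrsim r/m$, while the trace becomes at most $8m\beta^2$. Hence $\beta^2\gtrsim r/m$.

\emph{Step 2: choice of a cluster.}
Let $i\in I$ be light and satisfy the bound of Step 1. Apply Lemma~\ref{lem:cluster} to $\Theta_i$, obtaining a cluster $S$ of $P_i$ with $0<t=t(S)\le g$. In particular $S\cap Z=\emptyset$. Apply also Lemma~\ref{lem:cut}, with $P=P_i\cup Z$, to the vectors in~\eqref{eq:holder}. This gives
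\begin{equation}\label{eq:size}
m^{-5/2}r^{1/2}\lesssim t|\Theta_i(S)|\lesssim(m\kappa r)^{1/2},\qquad t|Y_i^i(S)|\lesssim r(m\kappa r)^{1/2}.
\end{equation}
It follows that $\alpha(i,S)\ge r/K$ and $\pi(i,S)\le Kr$. So $i$ has a length in $[r/K,Kr]$ unless
\begin{equation}\label{eq:exc}
\alpha(i,S)>Kr\quad\text{and}\quad\pi(i,S)<r/K .
\end{equation}

\emph{Step 3: \eqref{eq:exc} occurs for at most $r/8$ indices.}
Assume~\eqref{eq:exc}. By~\eqref{eq:size}, $t/g\lesssim(m\kappa/K)^{1/2}$, so $(m+1)t\le g/4$. As $t<g$, some $j\in Z$ has distance $t$ from $S$. Since $\diam S\le mt$, all of $S$ is within $g/4$ of $j$, whereas $(P_i\setminus S)\cup\{o\}$ is at distance at least $g/2$ from $j$.

Divide $(g/4,g/2)$ into $m$ equal open intervals. One of them, with left end $\tau$ say, contains no distance from $j$ to a point of $Z$. Let $D=\{j'\in Z:d(j,j')\le\tau\}$. The set $S\cup D$ meets $P_i$ in $S$ and $Z$ in $D$, and its distance from the rest of $P_i\cup Z\cup\{o\}$ is at least $g/(4m)$. Lemma~\ref{lem:cut}, \eqref{eq:holder} and~\eqref{eq:exc} give
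\[ |\Theta_i(S)-\Theta_z(D)|+\frac1r|Y_i^i(S)-Y_z^i(D)|\lesssim\frac{m^{3/2}(\kappa r)^{1/2}}g\le\frac{|\Theta_i(S)|}{C_1^{1/2}m^2}.\]
For large $C_1$ the left side is at most $\epsilon|\Theta_i(S)|$, where $\epsilon=1/(128m^2)\ge1/K$. Hence $\Theta_z(D)\ne0$, and the second condition in~\eqref{eq:exc} yields
\[ |Y_z^i(D)|\le2\epsilon r|\Theta_i(S)|\le4\epsilon r|\Theta_z(D)| .\]
Thus $i$ lies within $4\epsilon r$ of the zero of the affine function $\xi\mapsto Y_z^\xi(D)$. The set $D$ is determined by $j$ and $|D|$, so there are at most $m^2$ such functions. The number of indices is at most $m^2(8\epsilon r+1)\le r/8$.
\end{proof}

Suppose that $\Lambda K^{48m+3}\le\ell$. Apply Proposition~\ref{prop:scale} with $r=\Lambda K^{3n}$ for $1\le n\le16m+1$. The intervals $[r/K,Kr]$ are disjoint, so the light indices have more than $4m\ell$ lengths altogether, which is impossible. Therefore $s^7\kappa\gtrsim K>(\ell/\Lambda)^{1/(48m+3)}$. This is the lower bound in Theorem~\ref{thm:rect}.

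\subsection{The upper bound}
We add to displacement decomposition a multilevel splitting of the deflection, of the type in~\cite{BPX,Osw}. Let $J=\lfloor(s-4)/3\rfloor\ge s/10$, $q=\lceil\ell^{1/J}\rceil$ and $H_j=q^j$ for $0\le j\le J$. Let $\mathcal S_j\subset L^2(\R)$ be the $C^1$ quadratic splines with knots $H_j\mathbb Z$. The transfer and the auxiliary energy are
\[ v+F(w_0+\dots+w_J)\qquad\text{and}\qquad v^TL_1v+\sum_jH_j^{-3}|y_j|^2,\]
where $y_j$ is the vector of B-spline coefficients of $w_j\in\mathcal S_j$. B-splines that vanish on $(0,\ell)$ are discarded. Each row of the transfer has at most $1+3(J+1)\le s$ nonzeros, and $H_j^{-3}|y_j|^2\eqsim H_j^{-4}\|w_j\|_0^2$.

For $i\le j$, integration by parts and inverse inequalities give
\[ \Big|\int w_i''w_j''\Big|=\Big|\sum_{x\in H_j\mathbb Z}w_i'(x)\,[w_j''](x)\Big|\lesssim\Big(\frac{H_i}{H_j}\Big)^{1/2}\frac{\|w_i\|_0}{H_i^2}\,\frac{\|w_j\|_0}{H_j^2},\]
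where $[\cdot]$ denotes the jump. With~\eqref{eq:bend}, this shows that $K_1\lesssim1$ in Lemma~\ref{lem:aux}.

Now let $u\in W$, and subtract a rigid motion so that $\omega_0=0$. Let $w$ vanish on $(-\infty,0]$, and let $w'$ interpolate $\omega_0,\dots,\omega_{\ell-1},\omega_{\ell-1}$ linearly at $0,\dots,\ell$. Continue $w''$ by one constant on $(\ell,2\ell)$ and another on $(2\ell,3\ell)$ so that $w$ vanishes beyond $3\ell$. By scaling, this increases $\|w''\|_0$ by a bounded factor. Then $w\in\mathcal S_0$, and~\eqref{eq:korn} and~\eqref{eq:bend} give
\[ \|w''\|_0+\|\nabla(u-Fw)\|_0\lesssim\|u\|_A .\]
Take $v=u-Fw$, up to a constant. With $E_j$ the $L^2$ projection onto $\mathcal S_j$, take $w_J=E_Jw$ and $w_j=(E_j-E_{j+1})w$ for $j<J$. Quadratic splines approximate to third order, so splitting the Fourier transform at $|\xi|=1/H_j$ gives
\[ \sum_j\frac{\|w-E_jw\|_0^2}{H_j^4}\lesssim\int\sum_j\frac{\min\{1,(H_j\xi)^6\}}{H_j^4}\,|\hat w(\xi)|^2\,d\xi\lesssim\|w''\|_0^2 .\]
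Also $H_J^{-4}\|w\|_0^2\lesssim\|w''\|_0^2$, because $H_J\ge\ell$. Hence $\sum_jH_j^{-4}\|w_j\|_0^2\lesssim q^4\|w''\|_0^2$, and $K_0\lesssim q^4\lesssim\ell^{40/s}$. This completes the proof of Theorem~\ref{thm:rect}.

\section{Preconditioning on general polygons}

Let $\kappa^{\rm qu}(N,s)$ be the supremum of $\kappa_s(\T)$ over all polygons and all quasi-uniform meshes with at most $N$ vertices, $N\ge3$. Define $\kappa^{\rm sr}(N,s)$ in the same way for shape regular meshes.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] For $s\ge1$ we have $N^2s^{-26}\lesssim\kappa^{\rm qu}(N,s)\lesssim N^2$.
\item[(b)] For $1\le s\le c\sqrt{N/\log N}$ we have $\log\kappa^{\rm sr}(N,s)\eqsim N/s^2$.
\end{enumerate}
\end{theorem}

For the lower bounds we build a perforated domain with a large space of almost strain-free motions, each of which moves a fixed fraction of the domain. Section 3 will force a good preconditioner to produce many such motions from disjoint sets of columns of $\Pi$.

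\subsection{A perturbed grid}
By Kashin's theorem~\cite{Kas}, $\R^{2k}$ has a $k$-dimensional subspace on which $\sum|z_i|\ge c\sqrt k\,|z|$. Let $k\ge2$, and let the columns of $G\in\R^{2k\times k}$ be an orthonormal basis of this subspace. Entries smaller than $c|z|/(4\sqrt k)$ account for at most half of $\sum|z_i|$. Applying the Cauchy--Schwarz inequality to the others, we find that for every $y\in\R^k$,
\begin{equation}\label{eq:kashin}
|(Gy)_i|\gtrsim|y|/\sqrt k\quad\text{for }\gtrsim k\text{ indices }i .
\end{equation}

Let $\epsilon=\epsilon_0/\sqrt k$, with $\epsilon_0$ a small absolute constant. The rows of $G$ have norm at most $1$, so $\epsilon\sum_l|G_{il}|\le\epsilon_0$. Define \emph{joints}
\[ p_{ij}=\Big(i+\epsilon\sum_{l\le j-k}G_{il},\ j\Big),\qquad1\le i\le2k,\quad0\le j\le3k,\]
where $l$ always ranges in $\{1,\dots,k\}$. The \emph{bars} are the horizontal segments $[p_{ij},p_{i+1,j}]$ and the upright segments $[p_{i,j-1},p_{ij}]$. In each column, the $k$ lowest and the $k$ highest upright bars are exactly vertical.

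Near a bar $[p,q]$, write points as $p+\tau(q-p)+\sigma R(q-p)$. Let $\nu\ge2$ be an integer and $\delta=2^{-\nu}$. We place $n$ transverse segments, called \emph{rungs}, on each bar in one of two ways, and we define a number $\gamma$ in each case:
\[
\begin{array}{l|c|c|c|c}
 &\text{positions }\tau&\text{extent}&n&\gamma\\\hline
\text{slender}&\delta,2\delta,\dots,1-\delta&|\sigma|\le\delta/4&2^\nu-1&\delta^3\\
\text{tapered}&2^{-a},\,1-2^{-a}\ (1\le a\le\nu)&|\sigma|\le\frac14\min\{\tau,1-\tau\}&2\nu-1&\delta^2
\end{array}
\]
The mesh vertices are the joints and the ends of the rungs. Split the quadrilateral between each two consecutive rungs by a diagonal. At each joint, add the triangle spanned by the joint and the nearest rung of each incident bar. Wherever a horizontal and an upright bar meet, fill the angle between these triangles with one more triangle.

For $\epsilon_0=0$ this triangulates a Lipschitz polygon, and all angles exceed $22^\circ$. In the slender case all diameters lie in $[\delta,1.2\delta]$. The shape of each triangle depends continuously on at most two bar vectors, which the perturbation changes by at most $2\epsilon_0$. So we can fix $\epsilon_0$ such that both meshes are shape regular and the slender one is quasi-uniform. There are at most $12k^2$ bars and $7k^2$ joints, and hence at most $27k^2n$ vertices.

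Suppose that one rung has been \emph{selected} on each bar $e$. Let $d_e=(1,0)$ if $e$ is horizontal, and $d_e=p_{ij}-p_{i,j-1}$ if $e=[p_{i,j-1},p_{ij}]$. Let $\chi_e(u)$ be the mean of $u\cdot d_e$ over the two ends of the selected rung. With $e_j=[p_{1j},p_{2j}]$, define $\Phi:W\to\R^k$ by
\[ (\Phi u)_l=\chi_{e_{k+l}}(u)-\chi_{e_{k+l-1}}(u).\]
Thus $\Phi$ records the shears of the $k$ middle layers. It maps $\RM$ into the multiples of $\mathbf 1=(1,\dots,1)$.

\begin{lemma}\label{lem:soft}
For every $y\in\R^k$ there is $u\in W$ with $\Phi u=y$ and $\|u\|_A^2\lesssim\gamma k|y|^2$.
\end{lemma}

\begin{proof}
At the joints put $u(p_{ij})=\sum_{l\le j-k}y_l\,(1,-\epsilon G_{il})$. For each bar $e=[p,q]$, the difference $u(q)-u(p)$ is orthogonal to $q-p$, so it equals $\omega_eR(q-p)$ for some $\omega_e$. Upright bars in layer $k+l$ have $|\omega_e|=|y_l|$, other upright bars have $\omega_e=0$, and horizontal bars have $|\omega_e|\lesssim\epsilon|y|$. Thus $\sum\omega_e^2\lesssim k|y|^2$.

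In the tapered case, let $u(x)=u(p)+\omega_eR(x-p)$ on the rungs of $e$. Only the triangles at a joint are strained. They have area $O(\delta^2)$, and on them $|\nabla u|\lesssim\max|\omega_e|$, the maximum being over the incident bars.

In the slender case, fix a smooth $\varphi$ equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac34,1]$. At the ends of the rungs of $e$, interpolate
\[ u(p)+\omega_e\big(\varphi(\tau)R(q-p)-\sigma\varphi'(\tau)(q-p)\big).\]
This field has strain $O(\delta|\omega_e|)$ and second derivatives $O(|\omega_e|)$. Its interpolant therefore has strain $O(\delta|\omega_e|)$, on an area $O(\delta)$. On the triangles at a joint, $u$ is constant.

In both cases $\|u\|_A^2\lesssim\gamma\sum\omega_e^2$ and $\chi_e(u)=u(p)\cdot d_e$, which gives $\Phi u=y$.
\end{proof}

\begin{lemma}\label{lem:spread}
There are constants $C_0,c_0>0$ such that, if $|\Phi u|>C_0k^2\sqrt n\,\|u\|_A$, then $\chi_e(u)\ne0$ for at least $c_0k^2$ bars.
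\end{lemma}

\begin{proof}
Put $y=\Phi u$ and $E=\sqrt n\,\|u\|_A$. Along a bar $e$, the derivative of $u\cdot d_e$ is $O(|\varepsilon(u)|)$. The bar crosses $2n$ triangles $T$, and on each of them $|\varepsilon(u)|\diam T\lesssim\|\varepsilon(u)\|_{0,T}$. Since $\chi_e(u)$ is the value of $u\cdot d_e$ at the midpoint of the selected rung,
\[ u(p)\cdot d_e=\chi_e(u)+O(E)\quad\text{at both ends $p$ of $e$}.\]
Summing along a row gives $u_1(p_{ij})=\chi_{e_j}(u)+O(kE)$. The upright bar of column $i$ in layer $j=k+l$ has $d_e=(\epsilon G_{il},1)$, so
\[ u_2(p_{ij})-u_2(p_{i,j-1})=-\epsilon G_{il}\big(y_l+O(kE)\big)+O(E).\]
In the other layers this difference is $O(E)$. Let $e$ be one of the $k$ lowest and $e'$ one of the $k$ highest bars of column $i$. Summing up the column gives
\[ \chi_{e'}(u)-\chi_e(u)=-\epsilon(Gy)_i+O(kE).\]
By~\eqref{eq:kashin}, $\epsilon|(Gy)_i|\gtrsim|y|/k$ in $\gtrsim k$ columns. If $C_0$ is large, then $\chi_e(u)\ne\chi_{e'}(u)$ for all such pairs in these columns. In each of them, $\chi_e(u)$ is therefore nonzero on all $k$ lowest bars or on all $k$ highest bars.
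\end{proof}

\begin{proposition}\label{prop:grid}
There is a constant $0<c_1\le1/2$ such that both meshes satisfy
\[ \kappa_s(\T)\gtrsim\frac1{\gamma\,n\,k^{22}}\qquad\text{whenever }s\le c_1k .\]
\end{proposition}

\begin{proof}
Let $\Pi$ have density $s$ and satisfy~\eqref{eq:norm}. On each bar select the rung whose four rows in $\Pi$ have the fewest nonzeros. The selected rows contain $m\le54k^2s$ nonzeros in total. For small $c_1$,
\begin{equation}\label{eq:few}
m<c_0k^2(k-1)\quad\text{and}\quad m\le k^3 .
\end{equation}
Let $P$ be the set of columns in which these nonzeros lie, so $|P|\le m$. For each cluster $S$ of $P$, take $t_S$ and $\psi_S$ from Lemma~\ref{lem:cut} and put $u_S=t_S\Pi\psi_S$. Then $\|u_S\|_A\le(\kappa m)^{1/2}$. Let $\phi_S$ be the orthogonal projection of $\Phi u_S$ onto $\mathbf 1^\perp$.

For a unit vector $y\in\mathbf 1^\perp$, the functional $f=y\cdot\Phi$ is balanced, and $\|f\|_*\gtrsim(\gamma k)^{-1/2}$ by Lemma~\ref{lem:soft}. The vector $\zeta=\Pi^Tf$ lies in $\R^P$, and $t_S\zeta(S)=y\cdot\phi_S$. Lemma~\ref{lem:cluster} with $Z=\emptyset$ gives
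\[ \max_S|y\cdot\phi_S|\ge\beta:=c\,m^{-2}(\gamma k)^{-1/2}.\]
In particular the $\phi_S$ span $\mathbf 1^\perp$. Choose clusters $S_1,\dots,S_{k-1}$ whose vectors span a parallelepiped of maximal volume. By Cramer's rule, every $\phi_S$ is a combination of these vectors with coefficients in $[-1,1]$. So $\sum_a|y\cdot\phi_{S_a}|\ge\beta$ for every unit $y\in\mathbf 1^\perp$, and the matrix with columns $\phi_{S_a}$ has smallest singular value at least $\beta/\sqrt k$. Every combination $u=\sum_ax_au_{S_a}$ thus satisfies
\[ |\Phi u|\ge\beta k^{-1/2}|x|,\qquad\|u\|_A\le(k\kappa m)^{1/2}|x| .\]

Suppose that
\begin{equation}\label{eq:gap}
\beta>C_0k^3(n\kappa m)^{1/2}.
\end{equation}
Then Lemma~\ref{lem:spread} applies to every such $u$ with $x\ne0$. Let $D_a$ be $S_a$ minus all the chosen clusters strictly contained in it. Since clusters are disjoint or nested, the sets $D_a$ are pairwise disjoint. On $P$, the indicator of $D_a$ equals $\psi_{S_a}-\sum_b\psi_{S_b}$, where $S_b$ runs over the maximal chosen clusters strictly inside $S_a$. The image of this vector under $\Pi$ is a combination as above, with $x_a\ne0$. By Lemma~\ref{lem:spread} it is nonzero in at least $c_0k^2$ selected rows, and each of these rows must have a nonzero entry in a column of $D_a$. Summing over $a$ contradicts~\eqref{eq:few}.

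So~\eqref{eq:gap} fails, and $\kappa\gtrsim\beta^2/(k^6nm)\gtrsim1/(\gamma nk^7m^5)\ge1/(\gamma nk^{22})$.
\end{proof}

\subsection{A matching construction}
We cut the mesh into parts in which the element size varies moderately, and treat their rigid motions exactly. The sparse orthonormal basis comes from nested dissection, as in the coarse solver of Tufo and Fischer~\cite{TF}. The estimate along chains of triangles is similar to the path lemma of~\cite{DS}.

\begin{proposition}\label{prop:upper}
For every shape regular mesh and every $s\ge1$, there is a matrix $\Pi$ with at most $s$ nonzeros in each row such that $\kappa(\Pi\Pi^TA)\lesssim N^4e^{CN/s^2}$.
\end{proposition}

\begin{proof}
Give the triangle $T$ the level $\lfloor\log_2\diam T\rfloor$, and group the levels into bands of $M$ consecutive integers. Let $\Gamma$ be the set of vertices that belong to triangles of different bands. The levels around a vertex differ by $O(1)$, so one of the $M$ possible groupings has $|\Gamma|\lesssim N/M$.

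Call the vertices in $\Gamma$, and the connected components of the mesh graph with $\Gamma$ removed, \emph{parts}. Degrees are bounded, so there are $O(1+|\Gamma|)$ parts. Contracting each part gives a planar graph. Let $W_0\subset W$ consist of the fields whose nodal values on each part are those of a rigid motion.

We first approximate $u\in W$ from $W_0$. On each triangle there is a rigid motion $\rho_T$ with $|u-\rho_T|\lesssim\|\varepsilon(u)\|_{0,T}$ on $T$. The triangles touching a component $D$ lie in one band and are connected through edges. Their union has diameter $O(N2^M)$ times the length of any of its edges. If two of them, $T$ and $T'$, share an edge, then $\rho_T-\rho_{T'}$ is $O(\|\varepsilon(u)\|_{0,T\cup T'})$ at both ends of that edge, and at most $O(N2^M)$ times this bound on $D$. Fix one such triangle $T_D$. Summing along chains gives $|u-\rho_{T_D}|\lesssim N^{3/2}2^M\|u\|_A$ at each vertex of $D$. Hence some $u_0\in W_0$ satisfies
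\[ |u-u_0|\lesssim N^22^M\|u\|_A,\qquad\text{and so}\qquad\|u_0\|_A\lesssim N^22^M\|u\|_A .\]
Let the columns of $\Pi_0$ represent an $A$-orthonormal basis of $W_0/\RM$, and take $\Pi=[\,I\ \ \Pi_0\,]$ and $L=I$. Lemma~\ref{lem:aux} gives $\kappa\lesssim N^44^M$.

It remains to choose the basis. For a set $X$ of parts, let $W_X$ be the fields in $W_0$ that vanish on all other parts. By the planar separator theorem~\cite{LT}, $X$ splits into $X_0,X_1,X_2$ with $|X_0|\le\sqrt{8|X|}$, with $|X_1|,|X_2|\le2|X|/3$, and with no edge between $X_1$ and $X_2$. Then $W_{X_1}$ and $W_{X_2}$ are $A$-orthogonal. Construct orthonormal bases for them, modulo $\RM$, recursively, and complete these by at most $3|X_0|$ vectors of $W_X$. A vertex lies in at most one of $X_1$ and $X_2$. Summing a geometric series, we see that $O(\sqrt{|X|})$ basis vectors are nonzero at any vertex.

If $\Gamma$ is empty, then $W_0=\RM$ and $\Pi=I$. Otherwise each row of $\Pi$ has $O(\sqrt{|\Gamma|})$ nonzeros. This is at most $s$ for $M=\lceil CN/s^2\rceil$ with $C$ large.
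\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $k=\lceil s/c_1\rceil\eqsim s$.

(a) Let $\nu$ be the largest integer with $27k^22^\nu\le N$. If $\nu<2$, then $N\lesssim s^2$ and the lower bound is trivial. Otherwise the slender mesh has at most $N$ vertices, and Proposition~\ref{prop:grid} gives $\kappa_s\gtrsim4^\nu k^{-22}\gtrsim N^2s^{-26}$.

For the upper bound we use displacement decomposition, for which $K_1\lesssim1$. Write $\nabla u=\varepsilon_T+\omega_TR$ on each triangle $T$. Triangles $T,T'$ with a common edge have the same derivative along it, so $|\omega_T-\omega_{T'}|\le|\varepsilon_T|+|\varepsilon_{T'}|$. Summing along a chain from a fixed $T_0$ gives $|\omega_T-\omega_{T_0}|^2\lesssim N\sum_{T'}|\varepsilon_{T'}|^2$. On a quasi-uniform mesh this implies $\|\nabla u-\omega_{T_0}R\|_0^2\lesssim N^2\|u\|_A^2$, so $K_0\lesssim N^2$.

(b) Let $\nu=\lfloor N/(54k^2)\rfloor$. If $c$ is small, then $\nu\eqsim N/s^2$ and $\nu$ exceeds a large multiple of $\log N$. The tapered mesh has at most $N$ vertices, and Proposition~\ref{prop:grid} gives $\kappa_s\gtrsim2^\nu k^{-22}$. Hence $\log\kappa_s\gtrsim N/s^2$. The upper bound follows from Proposition~\ref{prop:upper}, since $\log N\lesssim N/s^2$.
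\end{proof}

\section{Concluding remarks}

The preconditioner of~\cite{BC} is robust with respect to the domain, and no choice of graph Laplacian and of a transfer of bounded density shares this property, even on rectangles. Robustness on all polygons requires density of order at least $N^{1/13}$ on quasi-uniform meshes, and at least $\sqrt{N/\log N}$ on shape regular ones.

The domains in Section 5 depend on $N$ and $s$, and the meshes for Theorem~\ref{thm:main}(b) are strongly graded. Our lower bounds do not exclude a dense transfer that is cheap to apply in factored form, or methods that compose several Laplace solves. We have not determined the best power of $s$ in Theorem~\ref{thm:main}(a), nor closed the $\log\log\ell$ gap in the density needed on rectangles.

\end{document}
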